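# A Short Proof of Constant Amortized Recourse for Online MST

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the online MST problem with recourse, the points of a metric space arrive one at a time, and a cheap spanning tree has to be maintained with few edge insertions. Megow, Skutella, Verschae, and Wiese proved that an amortized budget of $O(\frac1\varepsilon\log\frac1\varepsilon)$ insertions per arrival suffices for competitive ratio $1+\varepsilon$. Gu, Gupta, and Kumar simplified the proof and reduced the budget to $O(\frac1\varepsilon)$ by analyzing the product of the edge costs.

We give a short counting proof, with amortized budget $3+\frac2\varepsilon$ for every $\varepsilon>0$. The algorithm is Kruskal's, run on costs rounded to powers of $1+\varepsilon$ with ties broken by age. The analysis counts the edges of a forest, walks around a tree, and sums a geometric series. It needs no potential function and no freezing of edges.

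## 1 Introduction

The *online Minimum Spanning Tree* (MST) problem asks for a spanning tree of a point set that grows by one point per iteration. If chosen edges must be kept forever, the best competitive ratio after $t$ iterations is $\Theta(\log t)$ for metric costs [5]. Imase and Waxman [5] therefore proposed to allow *recourse*: an algorithm may discard edges, and its *budget* limits how many it inserts.

The main theorem of Megow, Skutella, Verschae, and Wiese [10, Theorem 2] states that a constant amortized budget, namely $O(\frac1\varepsilon\log\frac1\varepsilon)$, is enough to stay within a factor $1+\varepsilon$ of the MST at all times. The difficulty is that the input may contain arbitrarily many distance scales, and the budget must not depend on their number. The purpose of this note is to prove the theorem by a direct count.

**Related Work.** The algorithm in [10] attaches each new node to a nearest neighbor and then performs swaps that gain a factor $1+\varepsilon$, subject to two freezing rules. Its analysis bounds the error caused by each rule and follows chains of replaced edges through time windows determined by the growth of the optimum. It also uses an estimate of Alon and Azar [1] on the greedy edges. The same paper shows that amortized budget $\Omega(\frac1\varepsilon)$ is necessary.

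The simplest earlier proof we know is due to Gu, Gupta, and Kumar [2, Sect. 5]. They drop the freezing rules and show, for $\varepsilon\le1$, that $n$ arrivals cause at most $n\log_{1+\varepsilon}4$ swaps. Their potential is the product of the edge costs in the tree. The core of the proof is that the product over the greedy edges is at most $4^n$ times the product over an MST. This is shown by an induction that splits the MST at a carefully chosen edge.

Gupta and Kumar [3] extend that potential to deletions, and Łącki et al. [7] use the analysis of [2] for approximate metrics. A more general framework of Gupta and Levin [4] gives recourse bounds that depend on the ratio of the largest to the smallest distance.

Arguments that proceed scale by scale have been used for other guarantees. Gu et al. [2] cluster the nodes at geometric scales to obtain a constant ratio with one swap per arrival. Long et al. [8] prefer inherited edges at every scale and obtain a constant ratio with logarithmic amortized recourse for Steiner forest. Maharjan et al. [9] charge edges to a tour across scales and come within a factor $2+\varepsilon$ of the optimal Steiner tree with $O(\frac1\varepsilon)$ swaps per arrival in the worst case.

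**Our Contribution.** In Sect. 3 we prove the theorem of [10], for arbitrary metric costs and every $\varepsilon>0$, with amortized budget $3+\frac2\varepsilon$. The order $\frac1\varepsilon$ is already known from [2], with a somewhat better constant and for a different algorithm. What we contribute is the proof.

Every iteration inserts one edge to attach the new node. Call all other inserted edges *extra*. If $T_n$ is the tree after $n$ iterations, we show for every rounded cost $r>0$ that

$$\#\{\text{extra edges of rounded cost } r\}\;\le\;\sum_{e\in T_n:\ c(e)\le r}\frac{2c(e)}{r}. \tag{1}$$

Each edge of $T_n$ thus pays only at scales at least as large as its own cost, and its payments form a geometric series. This replaces both the product potential and the inductive product inequality of [2]. The competitive ratio is immediate from the rounding, so no comparison of local and global optima is needed either.

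The ingredients are familiar. Rounding to powers of $1+\varepsilon$, breaking ties in favor of older edges, and inserting only edges at the new node all occur in [7]. The observation that nodes with long greedy edges are far apart, and hence force a long tour, is the idea behind the estimate of Alon and Azar [1]. Applied to the whole tree, it bounds the number of such nodes by $2c(T_n)/r$, which cannot be summed over all scales. We apply it separately in each component of the edges of cost at most $r$. Counting the edges of a forest saves one unit per component, and this saving removes the expensive edges from (1).

## 2 Problem Definitions

We use the model of [10]. Nodes $v_0,v_1,\dots$ arrive in this order, and $G_t$ is the complete graph on $\{v_0,\dots,v_t\}$. Iteration $t$ reveals the costs $c(v_sv_t)\ge0$ for all $s<t$. Costs are symmetric and obey the triangle inequality; zero costs are permitted. For an edge set $F$ we write $c(F)=\sum_{e\in F}c(e)$, and $\mathrm{OPT}_t$ denotes the cost of an MST of $G_t$.

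An online algorithm starts with $T_0=\emptyset$ and outputs a spanning tree $T_t$ of $G_t$ in iteration $t$. The edges of $T_t\setminus T_{t-1}$ are *inserted* in that iteration. The algorithm is *$\alpha$-competitive* if $c(T_t)\le\alpha\cdot\mathrm{OPT}_t$ for all $t$. It has *amortized budget* $k$ if $\sum_{t=1}^n|T_t\setminus T_{t-1}|\le k\cdot n$ for all $n$.

The only tool we need is Kruskal's algorithm [6]. It scans the edges of a connected graph in order of non-decreasing weight and accepts each edge that closes no cycle with those accepted before. The result is a spanning tree of minimum weight. At every moment, the accepted edges have the same connected components as the scanned edges. Consequently:

> **(K)** An edge is rejected if and only if it is the last edge, in the scanning order, of some cycle of the graph.

## 3 An Online PTAS with Amortized Budget $3+2/\varepsilon$

An exact MST reacts to every improvement, however small. Rounding turns most small differences into ties, and we resolve ties in favor of the edges that were revealed first.

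Fix $\varepsilon>0$ and let $R=\{0\}\cup\{(1+\varepsilon)^i: i\in\mathbb Z\}$. The *rounded cost* $\bar c(e)$ is the smallest element of $R$ that is at least $c(e)$. Thus $c(e)\le\bar c(e)\le(1+\varepsilon)c(e)$.

**Algorithm Rounded-Kruskal**

In iteration $t\ge1$:

1. Sort the edges $v_iv_j$ of $G_t$, where $i<j$, lexicographically by $(\bar c(v_iv_j),\,j,\,i)$.
2. Return the tree $T_t$ that Kruskal's algorithm finds in this order.

The relative order of two edges never changes. By (K), a rejected edge is therefore rejected in all later iterations as well. Hence *an edge can be inserted only in the iteration in which its later endpoint arrives*.

Let the *greedy edge* $g_t$ be the first edge at $v_t$ scanned in iteration $t$. It is accepted, since $v_t$ is still isolated at that moment. All other edges of $T_t\setminus T_{t-1}$ are called *extra*.

**Competitive Analysis.** The only loss comes from the rounding.

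**Lemma 1.** *For every $t$ we have $c(T_t)\le(1+\varepsilon)\mathrm{OPT}_t$.*

*Proof.* Let $T^*$ be an MST of $G_t$ for $c$. Since $T_t$ is an MST for $\bar c$, we get $c(T_t)\le\bar c(T_t)\le\bar c(T^*)\le(1+\varepsilon)c(T^*)$. □

**Amortized Budget Bound.** Fix $n\ge1$ and $r\in R$. Call an edge $e$ of $G_n$ *short* if $c(e)\le r$, or equivalently $\bar c(e)\le r$. Call a node a *seed* if it has no short edge to an earlier node. Any two seeds are then at distance greater than $r$.

Let $C$ be the node set of a connected component of the graph of short edges. Let $m$ be the number of seeds in $C$, and let $T_C$ be the set of short edges of $T_n$ inside $C$. The next two lemmas bound the extra edges by the seeds, and the seeds by the cost of $T_C$.

**Lemma 2.** *At most $m-1$ extra edges of rounded cost $r$ lie inside $C$.*

*Proof.* Let $x$ be the number of these edges. Add to them the greedy edges of the $|C|-m$ nodes of $C$ that are not seeds. These greedy edges are short, so they also lie inside $C$. We claim that the resulting $x+|C|-m$ edges form a forest. This gives $x+|C|-m\le|C|-1$, as required.

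Suppose they contain a cycle, and let $v_t$ be its latest node. The cycle lies in $G_t$, and its two edges at $v_t$ were both inserted in iteration $t$. At least one of the two differs from $g_t$ and so has rounded cost $r$. All edges of the cycle are short, and ties are broken by the later endpoint. The last edge of the cycle is therefore one of the two edges at $v_t$. Both belong to $T_t$, which contradicts (K). □

**Lemma 3.** *It holds that $(m-1)\,r\le2c(T_C)$.*

*Proof.* Kruskal's algorithm scans the short edges before all others, so $T_C$ is a spanning tree of $C$. Walk around this tree, traversing each edge twice. The walk has cost $2c(T_C)$ and visits all $m$ seeds. By the triangle inequality, each of the $m-1$ pieces between consecutive first visits to seeds costs more than $r$. □

It remains to add up over components and scales.

**Theorem 4.** *For every $\varepsilon>0$, Algorithm Rounded-Kruskal is $(1+\varepsilon)$-competitive for the online MST problem with metric costs and has amortized budget $3+\frac2\varepsilon$.*

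*Proof.* Lemma 1 gives the competitive ratio. Fix $n$, and let $x_r$ be the number of extra edges of rounded cost $r$ inserted in iterations $1,\dots,n$. Each of them is short for $r$ and thus lies inside one component $C$.

For $r=0$, all nodes of a component are at distance $0$ from each other. Only the earliest one is a seed, and Lemma 2 gives $x_0=0$.

For $r>0$, Lemmas 2 and 3 show that a component $C$ contributes at most $2c(T_C)/r$ to $x_r$. Summing over the components yields (1). Now sum (1) over all $r>0$ in $R$. Edges of cost $0$ contribute nothing. Any other edge $e\in T_n$ appears exactly for $r=\bar c(e)(1+\varepsilon)^j$ with $j\ge0$. Since $|T_n|=n$ and $c(e)\le\bar c(e)$,

$$\sum_{r\in R}x_r\;\le\;\sum_{e\in T_n:\ c(e)>0}\ \sum_{j\ge0}\frac{2c(e)}{\bar c(e)(1+\varepsilon)^j}\;\le\;2n\sum_{j\ge0}(1+\varepsilon)^{-j}\;=\;\Big(2+\frac2\varepsilon\Big)n .$$

Together with the $n$ greedy edges, at most $(3+\frac2\varepsilon)n$ edges are inserted in the first $n$ iterations. □

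Since $3+\frac2\varepsilon\in O(\frac1\varepsilon\log\frac1\varepsilon)$ as $\varepsilon\to0$, Theorem 4 implies the main theorem of [10]. By the lower bound [10, Theorem 3], its dependence on $\varepsilon$ is optimal up to a constant factor.
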